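# Oracle inequality for conditional density estimation with an unrestricted smoother

Claude

*Autonomous unpublished manuscript*

**Abstract** Efromovich (2010a) constructed a conditional density estimator that matches an oracle shrinking Fourier coefficients by blockwise constant scalars. Here the oracle may apply, on each band of frequencies in the response, any linear smoother in the predictor. One data-driven estimator is shown to match this oracle with leading constant one, under an unknown fixed or random design. The smallest possible remainder is found, up to a logarithmic factor, over anisotropic Sobolev classes and their subclasses of given rank. The same estimator comes within $Cn^{-1}\ln^5 n$ of the original oracle with geometric blocks and remains sharp minimax over the original classes. It also attains the exact minimax constant for finite mixtures with unknown smooth weights. In particular, it pays no design-dependent penalty when the response is independent of the predictor.

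**Keywords** Aggregation · Dimension reduction · Matrix shrinkage · MISE · Mixture · Pinsker constant

## 1 Introduction

We observe independent pairs $(Y_l,X_l)$, $l=1,\dots,n$, where $Y_l$ has density $f(y|x)$ on the real line given $X_l=x$. The predictors are either a sample from a density $p$ on $[0,1]$ (random design) or the quantiles of $p$ of levels $l/(n+1)$ (fixed design). Neither $p$ nor the type of design is known. An estimator $\check f$ of the conditional density (c.d.) is judged by
$$\mathrm{MISE}(\check f):=E\int_0^1\int_{-\infty}^\infty(\check f(y|x)-f(y|x))^2\,dy\,dx .$$

Theorem 2 of Efromovich (2010a) gives an estimator whose MISE exceeds that of the Efromovich–Pinsker (EP) oracle by at most a remainder $\delta_n$. This result has three limitations. The oracle is tied to the cosine basis. Under independence it is sharp minimax only within the factor $d(p):=\int_0^1p^{-1}$. Finally, the bound on $\delta_n$ is smaller than the bivariate part of the oracle's MISE by no more than a factor of order $(\ln\ln\ln n)^{1/2}$.

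All three limitations are removed here. The new oracle chooses, knowing $f$, arbitrary weight functions for the $n$ observations on each frequency band. Thus it is at least as good as the best kernel, local polynomial, spline, nearest neighbour or series smoother in $x$, with tuning that may vary with $x$ and with the band. We determine how closely such an oracle can be matched.

The closest results are those of Efromovich (2007, 2010a). Other adaptive c.d. estimators come with optimal rates or with oracle inequalities whose leading constant exceeds one; see Efromovich (2010b), Akakpo and Lacour (2011), Bertin et al. (2016), Sart (2017), and Norets and Petterson (2026). For univariate densities and scalar filters, asymptotically exact inequalities are due to Dalelane (2005) and Rigollet (2006). Rigollet and Tsybakov (2007) aggregate density estimators by sample splitting. Matrix shrinkage goes back to Efron and Morris (1972), and Matsuda (2024) applies it blockwise to Gaussian sequences of vectors of fixed dimension. Löffler and Picard (2021) use low rank to improve rates for transition densities.

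Several tools are borrowed. The estimator combines least squares cross-validation (Rudemo 1982) with Q-aggregation (Dai et al. 2012), following the way Bellec (2018) aggregates affine estimators in regression. Decoupling by a random split is a device of Bourgain and Tzafriri (1987). The sharp lower bound follows the method of Pinsker (1980), Gill and Levit (1995) and Schipper (1996).

Section 2 introduces the oracle and its dimension reduction property. Section 3 contains the estimator, the oracle inequality and the lower bound for its remainder. Section 4 gives the proofs.

The following notation is used throughout. Let $\varphi_0=1$, $\varphi_r(x)=2^{1/2}\cos(\pi rx)$, and let $\mathcal U_J$ be the span of $\varphi_0,\dots,\varphi_{J-1}$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. Put $\|g\|_p^2:=\int|g|^2p$ and $\|z\|_n^2:=n^{-1}\sum_l|z_l|^2$ for $z\in\mathbb C^n$. Where a vector is required, a function of $x$ stands for its values at the predictors. Operator and Hilbert–Schmidt norms are $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$, with $\|\cdot\|_n$ on $\mathbb C^n$.

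A real function $g(y,x)$ is specified by its transform $g^\wedge(u|x):=\int g(y,x)e^{iuy}dy$, $u\ge0$, and $\|g\|^2=\pi^{-1}\int_0^\infty\|g^\wedge(u|\cdot)\|^2du$. We write $h:=f^\wedge$ and $h_r(u):=\int_0^1h(u|x)\varphi_r(x)dx$. Expectation and probability given the predictors are $E_X$ and $P_X$. Finally, $n\ge3$,
$$\tau_n:=n^{-1}\ln^2n,\qquad W:=\ln\ln(n+3),$$
and $C,c$ are positive constants that depend only on the constants in the assumptions and on other fixed parameters.

## 2 Oracle with an unrestricted smoother

A *smoother* is any linear map $S:\mathbb C^n\to L_2[0,1]$, written as $Sz=n^{-1}\sum_lz_lw_l$ with weight functions $w_l(x)$. A *$K$-step rule* is a family $S=(S_u)_{u\ge0}$ of smoothers that is constant between consecutive integers $0=u_0\le u_1\le\dots\le u_K$ and vanishes for $u\ge u_K$. With $Z(u):=(e^{iuY_1},\dots,e^{iuY_n})$, it defines
$$\tilde f_S(y|x):=\pi^{-1}\int_0^\infty\mathrm{Re}\{(S_uZ(u))(x)e^{-iuy}\}\,du. \tag{1}$$

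The oracle knows $f$ and the predictors, and selects the best steps and smoothers. Its MISE is
$$R_n^*(f,K):=E\inf_{K\text{-step rules }S}E_X\|\tilde f_S-f\|^2. \tag{2}$$
A smoother $S$ used on a step $B$ contributes $\pi^{-1}r_B(S)$ to the conditional risk, where
$$r_B(S):=\int_B\|Sh(u|\cdot)-h(u|\cdot)\|^2du+n^{-2}\sum_l\|w_l\|^2\int_B(1-|h(u|X_l)|^2)\,du. \tag{3}$$
The minimizer of (3) is an operator-valued Wiener filter.

For comparison, the EP oracle $\tilde f^*$ of Efromovich (2010a) starts from
$$\Pi'_Jz:=\sum_{r<J}\varphi_r\,n^{-1}\sum_lz_l\varphi_r(X_l)/\hat p(X_l),$$
where $\hat p\ge1/W$ is computed from the predictors. It multiplies the $r$th coefficient of $\Pi'_JZ(u)$ by a weight in $[0,1]$.

For $r=0$ the weights are constant on $K_0$ blocks with ends $b_k$, which stop on passing $n^{1/3}W$. For $r\ge1$ they are constant on $T^2$ rectangles. These have weakly geometric integer ends $b'_k$, which stop on passing $n^{1/4}W$, and $T\le CW\ln n$. We take the $b_k$ to be integers with $b_{k+1}/b_k$ bounded for $k\ge2$. Then the EP oracle is a $(K_0+T)$-step rule, so
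$$R_n^*(f,K_0+T)\le\mathrm{MISE}(\tilde f^*).$$

Let $\mathcal S(\alpha,\beta,Q)$ be the class of c.d.'s with
$$\pi^{-1}\sum_{r\ge0}\int_0^\infty[u^{2\alpha}+(\pi r)^{2\beta}]|h_r(u)|^2du\le Q .$$

**Assumption 1** The c.d. belongs to $\mathcal S(1,1,Q)$. It is the version given by its cosine series, so that $x\mapsto f(\cdot|x)$ is continuous in $L_2$.

**Assumption 2** The design density satisfies $0<p_-\le p(x)\le p_+<\infty$ on $[0,1]$.

These are the assumptions of Efromovich (2010a), except that $p$ need not be differentiable.

Let $\mathrm{rk}(f)\le\infty$ be the smallest dimension of a space that contains $f(y|\cdot)$ for almost all $y$. Independence means $\mathrm{rk}(f)=1$, and a mixture $\sum_{s\le k}\pi_s(x)g_s(y)$ has rank at most $k$.

Let $\mathcal V$ be a finite-dimensional space of real functions on $[0,1]$ with square integrable derivatives, containing the constants. Define
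$$\mathcal M(\mathcal V,\alpha,Q):=\Big\{\text{c.d. }f:\ f(y|\cdot)\in\mathcal V,\ \ \pi^{-1}\int_0^\infty u^{2\alpha}\|h(u|\cdot)\|^2du\le Q\Big\}.$$
For an orthonormal basis $(v_s)$ of $\mathcal V$, let $d_{\mathcal V}(p)$ be the trace of the inverse of the matrix $(\int v_sv_{s'}p)$. Set
$$R_n(\mathcal V):=[(2\alpha+1)Q]^{1/(2\alpha+1)}\Big[\frac{\alpha\,d_{\mathcal V}(p)}{\pi(\alpha+1)n}\Big]^{2\alpha/(2\alpha+1)}. \tag{4}$$

**Theorem 1** *Consider either design. Let Assumption 2 hold, let $\alpha\ge1$, and write $\mathcal M=\mathcal M(\mathcal V,\alpha,Q)$.*

(a) *If $K\to\infty$ as $n\to\infty$, then $\sup_{\mathcal M}R_n^*(f,K)\le(1+o(1))R_n(\mathcal V)$.*

(b) *Every estimator $\check f$, even one using $\mathcal V,p,\alpha$ and $Q$, satisfies $\sup_{\mathcal M}\mathrm{MISE}(\check f)\ge(1+o(1))R_n(\mathcal V)$.*

If $\mathcal V$ consists of the constants, then $d_{\mathcal V}(p)=1$ for every design, and (4) is the classical univariate Pinsker bound.

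## 3 Data-driven estimator and oracle inequality

For $J\le n^{2/5}$, let $\Pi_Jz$ be the least squares fit to $z$ from $\mathcal U_J$. A *candidate* is a rule $S_u=A_u\Pi$, where the $J\times J$ matrix $A_u$ acts on cosine coefficients and vanishes for $u\ge U$, with $U\ge1$ an integer. There are three types, each with a complexity $M$.

1. $\Pi=\Pi_J$, and $A_u$ has $K$ steps, rank at most $k\in\{1,\dots,J\}$ and operator norm at most $W$. Here $M:=KJk$.
2. $\Pi\in\{\Pi_J,\Pi_J'\}$ and $A_u=\mathrm{diag}(\lambda(u,r))$. The function $\lambda\in[0,1]$ is constant on each of $M\ge1$ disjoint rectangles with integer corners, and is zero elsewhere.
3. $\Pi=\Pi_J$, $A_u$ is the identity for $u<U$, and $U,J\le\ln^2n$. Here $M:=0$.

In all cases we require
$$UJ\max(M,1)\le n/\ln n. \tag{5}$$

For each type, each $\Pi$ and each choice of the integer parameters, keep a maximal $n^{-3}$-separated set in the distance $\sup_u\|A_u-A'_u\|_{op}$. Denote the resulting finitely many estimators (1) by $\tilde f_j$ and their complexities by $M_j$. Write $\tilde f_j=\sum_l\tilde f_{jl}$, where $\tilde f_{jl}$ is the term containing $Y_l$.

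Divide $[0,1]$ into $m:=\lceil n^{1/2}\rceil$ equal bins. Let $\check f_{-l}$ be the function whose transform at $(u,x)$ is the average of $e^{iuY_{l'}}$ over those $l'\ne l$ for which $X_{l'}$ lies in the bin of $x$, if $u<n$, and is zero otherwise. Let $\hat\theta$ minimize, over probability vectors $\theta$,
$$\frac12\Big\|\sum_j\theta_j\tilde f_j\Big\|^2+\sum_j\theta_j\Big\{\frac12\|\tilde f_j\|^2-2\sum_l\langle\tilde f_{jl},\check f_{-l}\rangle+\tau_nM_j\Big\}. \tag{6}$$
The estimator is
$$\hat f:=\sum_j\hat\theta_j\tilde f_j. \tag{7}$$
It is replaced by zero if one of the fits or averages is not uniquely defined, or if $\|\hat f\|>n$. It depends on the data only.

Put $t_J(f):=\pi^{-1}\sum_{r\ge J}\int_0^\infty|h_r(u)|^2du$.

**Theorem 2 (Oracle inequality)** *Consider either design and let Assumptions 1 and 2 hold.*

(a) *For all $n$ and $K$,*
$$\mathrm{MISE}(\hat f)\le R_n^*(f,K)+C\min_{J\ge1}\big\{\tau_nKJ\min(J,\mathrm{rk}(f))+t_J(f)\big\}. \tag{8}$$

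(b) *For the EP oracle,*
$$\mathrm{MISE}(\hat f)\le\mathrm{MISE}(\tilde f^*)+C\tau_n(K_0+T^2). \tag{9}$$
*This remains true if the weights of $\tilde f^*$ are replaced by arbitrary data-dependent weights in $[0,1]$.*

With $b_k=b_k'$, the choice made in the actuarial example of Efromovich (2010a), inequality (9) gives
$$\delta_n\le Cn^{-1}\ln^5n$$
uniformly under Assumption 1. By the last sentence of the theorem, $\hat f$ also loses at most this amount to the data-driven estimator of that paper.

The next result shows that the remainder in (8) cannot be improved by a power of $n$, even at the price of a larger leading constant.

**Theorem 3** *Consider either design under Assumption 2. Fix $\alpha,\beta\ge1$ and $Q>0$. Let $1\le K\le\ln^2n$ and $2\le k\le\infty$, both possibly depending on $n$. Put $\mathcal F:=\{f\in\mathcal S(\alpha,\beta,Q):\mathrm{rk}(f)\le k\}$ and*
$$\psi_n:=\min\big\{(k/n)^{2\beta/(2\beta+1)},\ n^{-\beta/(\beta+1)},\ n^{-2\alpha\beta/(2\alpha\beta+\alpha+\beta)}\big\}. \tag{10}$$
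*Then*
$$\sup_{\mathcal F}\{\mathrm{MISE}(\hat f)-R_n^*(f,K)\}\le C\psi_n\ln^4n .$$
*Conversely, for every $\Lambda\ge1$ there is $c>0$ such that, for all large $n$ and every estimator $\check f$,*
$$\sup_{\mathcal F}\{\mathrm{MISE}(\check f)-\Lambda R_n^*(f,K)\}\ge c\psi_n .$$

The last term in (10) is the minimax rate over $\mathcal S(\alpha,\beta,Q)$. Hence the unrestricted oracle can be matched over this class, with a remainder negligible against the minimax risk, if and only if $\beta>\alpha$. In other words, the c.d. must be smoother in the predictor than in the response.

**Corollary 1** *Consider either design under Assumption 2.*

(a) *Let $\alpha\ge1$, and suppose that for some $\beta>\alpha$ every $v\in\mathcal V$ has $\sum_rr^{2\beta}\langle v,\varphi_r\rangle^2<\infty$. Then*
$$\sup_{\mathcal M(\mathcal V,\alpha,Q)}\mathrm{MISE}(\hat f)=(1+o(1))R_n(\mathcal V).$$
*Thus $\hat f$ is sharp minimax without knowing $\mathcal V$ or its dimension. In particular, under independence it attains the univariate Pinsker bound for every design.*

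(b) *Let $\mathcal F$ be one of the Sobolev, analytic–Sobolev and analytic classes (23)–(25) of Efromovich (2010a), and let $R_n(p,\mathcal F)$ be given by formulas (28), (32) and (34) there. Then $\sup_{\mathcal F}\mathrm{MISE}(\hat f)\le(1+o(1))R_n(p,\mathcal F)$.*

For continuous $p$, Theorem 4.1 of Efromovich (2007) states that the minimax MISE over these three classes is at least $(1+o(1))R_n(p,\mathcal F)$. So (b) is sharp as well.

The gain over the EP oracle can be a power of $n$. Let $f_0$ be a Cauchy density of large scale, and let $\phi$ be a Meyer wavelet. This is a real Schwartz function with orthonormal integer translates and with spectrum in $2\le|u|\le9$. For small $c$ and $L=\lfloor cn^{1/4}\rfloor$,
$$f(y|x)=f_0(y)+n^{-1/2}L\phi(Ly)\sum_{r=1}^L\varphi_r(x)$$
is a c.d. satisfying Assumption 1.

Here $|h_r|^2\le C/n$ for $r\ge1$. Therefore the leading term of the EP oracle's MISE, given in (20) of Efromovich (2010a), is at least $c\|f-f_0\|^2\asymp n^{-1/2}$. On the other hand, $\mathrm{rk}(f)=2$ and $t_{L+1}(f)=0$. Least squares on the two-dimensional space, used for $u<9L$, gives $R_n^*(f,1)\le CL/n$. Then (8) yields $\mathrm{MISE}(\hat f)\le Cn^{-3/4}\ln^2n$.

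Two questions are left open. The exact logarithmic factor in Theorem 3 is not determined. Also, (6) involves superpolynomially many candidates, so (7) shows what is attainable but is not a practical algorithm.

## 4 Proofs

We may assume that $n$ is large. For bounded $n$, Theorem 2 follows from $\|\hat f\|\le n$ by increasing $C$.

**Lemma 1** *Under Assumption 1 there is $\rho=\rho(Q)<1$ such that, for all $x$ and all $a\ge0$,*
$$\int_0^\infty|h(u|x)|^2du\le C,\qquad\int_a^{a+1}|h(u|x)|^2du\le\rho. \tag{11}$$
*If a real function $F\in L_2$ has spectrum in $[-n,n]$, then*
$$\int F^2(y)f(y|x)\,dy\le C(\ln n)^{1/2}\|F\|^2. \tag{12}$$

*Proof of Lemma 1* Since $|h|\le1$, we have $\|f\|^2\le1+Q$. Together with $\|\partial_xf\|^2\le Q$, this gives $\sup_x\|f(\cdot|x)\|^2\le C_0$, which is the first bound.

The difference $V$ of two independent variables with density $f(\cdot|x)$ has density at most $C_0$. Hence $P(|V|>1/(4C_0))\ge1/2$. The second bound follows from
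$$\int_a^{a+1}|h(u|x)|^2du=E\int_a^{a+1}\cos(uV)\,du\le E\Big|\frac{\sin(V/2)}{V/2}\Big| .$$

The transform of $F^2$ is bounded by $\|F\|^2$ and vanishes beyond $2n$. So the left side of (12) is at most $\pi^{-1}\|F\|^2\int_0^{2n}|h(u|x)|du$. By the Cauchy–Schwarz inequality,
$$\int_0^{2n}|h(u|x)|du\le\sqrt2\sum_r\int_0^{2n}|h_r(u)|du\le C\Big(\sum_r\int_0^{2n}\frac{du}{1+u^2+r^2}\Big)^{1/2}\le C(\ln n)^{1/2}.\qquad\square$$

For a bin $I$, let $n_I$ be the number of predictors in it and let $p_I:=\int_Ip$. Define
$$\mathcal E:=\{|n_I-np_I|\le np_I/\ln n\ \text{ for all bins }I\}.$$
Under the fixed design $\mathcal E$ holds, because $|n_I-np_I|\le2$. Under the random design, Bernstein's inequality gives $P(\mathcal E^c)\le2m\exp(-cn^{1/2}/\ln^2n)$. Thus $\mathcal E^c$ contributes $o(1/n)$ to $\mathrm{MISE}(\hat f)$. The same is true for (2), since the oracle may use the zero rule. Upper bounds are therefore proved on $\mathcal E$.

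**Lemma 2** *On $\mathcal E$, every $g$ with a square integrable derivative satisfies*
$$\big|\|g\|_n-\|g\|_p\big|\le C(\|g\|/\ln n+\|g'\|/m). \tag{13}$$
*In particular, $\|g\|_n=(1+o(1))\|g\|_p$ uniformly over $g\in\mathcal U_J$, $J\le n^{2/5}$, and $\|\Pi_J\|_{op}\le C$. Every candidate has $\|S_u\|_{op}\le CW$, and its weight functions satisfy $\|w_l\|^2\le CW^2J$.*

*Proof of Lemma 2* Let $g_0$ be equal on each bin to the value of $g$ at the left end. On a bin $I$ we have $|g-g_0|^2\le m^{-1}\int_I|g'|^2$. Hence $\|g-g_0\|_n+\|g-g_0\|_p\le C\|g'\|/m$. Also $|\|g_0\|_n-\|g_0\|_p|\le\|g_0\|_p/\ln n$ on $\mathcal E$. This proves (13).

On $\mathcal U_J$ we have $\|g'\|\le\pi J\|g\|$. So the eigenvalues of the empirical Gram matrix $\Gamma$ of the cosines lie in $[c,C]$. We have $\Pi_J\Pi_J^*=\Gamma^{-1}$, and the weight functions of $\Pi_J$ have coefficient vectors $\Gamma^{-1}(\varphi_r(X_l))_{r<J}$. For $\Pi_J'$, the coefficients of the weight functions are at most $\sqrt2W$ in modulus, and $|\langle\Pi_J'z,g\rangle|\le W\|z\|_n\|g\|_n$ for $g\in\mathcal U_J$. The remaining claims follow. $\square$

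*Proof of Theorem 1* Write $d=d_{\mathcal V}(p)$ and define $U_n$ by
$$\frac{d}{\pi n}\,\frac{\alpha U_n^{2\alpha+1}}{(\alpha+1)(2\alpha+1)}=Q,\qquad\text{so that}\qquad R_n(\mathcal V)=\frac{d\,U_n}{\pi n}\,\frac{\alpha}{\alpha+1}.$$

(a) The least squares fit $\Pi_{\mathcal V}$ from $\mathcal V$ reproduces $h(u|\cdot)$. By (13), $\|\Pi_{\mathcal V}\|_{HS}^2=(1+o(1))d$. Take $S_u=\lambda(u)\Pi_{\mathcal V}$, where $\lambda$ is the least majorant of $(1-(u/U_n)^\alpha)_+$ that is constant on $K$ nearly equal steps covering $[0,U_n)$. By (3), the risk is at most
$$QU_n^{-2\alpha}+(1+o(1))\frac{d\,U_n}{\pi n}\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)}=(1+o(1))R_n(\mathcal V).$$

(b) Choose the orthonormal basis $(v_s)$ so that $(\int v_sv_{s'}p)$ is diagonal, with entries $g_s$. Then $d=\sum_sg_s^{-1}$. Write $|g|_\alpha^2:=\pi^{-1}\int_0^\infty u^{2\alpha}\|g^\wedge(u|\cdot)\|^2du$, and fix a small $\epsilon>0$.

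Rescale a smooth compactly supported density equal to $1-\epsilon$ on $[0,1]$. This gives a number $a$ and a density $f_0$, equal to $(1-\epsilon)/a$ on $[0,a]$, with $|f_0|_\alpha\le\epsilon Q^{1/2}$. Let $\chi$ be smooth and supported in $(0,a)$, with $0\le\chi\le1$ and $\int\chi\ge(1-\epsilon)a$. Put
$$U:=(1-2\epsilon)U_n,\qquad\omega_j:=\pi j/a,\qquad e_j(y):=(2/a)^{1/2}\sin(\omega_jy)\mathbf 1_{[0,a]}(y).$$
For the indices $j$ with $\epsilon U\le\omega_j<U$, set
$$\phi_j:=\chi e_j-f_0\int\chi e_j,\qquad f_\vartheta:=f_0+\sum_{j,s}\vartheta_{js}\phi_j(y)v_s(x).$$

Let $\vartheta_{js}=\sigma_{js}\xi_{js}$, where $\sigma_{js}^2:=(ang_s)^{-1}((U/\omega_j)^\alpha-1)\le C/n$. The $\xi_{js}$ are independent. They have a common smooth compactly supported density with mean zero, variance one and Fisher information at most $1+\epsilon$. Since $\int\phi_j=0$, $|\phi_j|\le Cf_0$ and $Un^{-1/2}\to0$, each $f_\vartheta$ is a c.d., and $f_\vartheta=(1+o(1))f_0$ uniformly.

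We first check that the prior concentrates on $\mathcal M$. The function $u^\alpha(\chi e_j)^\wedge(u)-\omega_j^\alpha(\chi e_j)^\wedge(u)$ is bounded in modulus by $CU^{\alpha-1}(1+|u-\omega_j|)^{-2}$. Also $\sum\vartheta_{js}^2\le CU^{-2\alpha}$ and $|\int\chi e_j|\le C/U$. The Cauchy–Schwarz inequality and $\chi\le1$ then give
$$|f_\vartheta|_\alpha\le\epsilon Q^{1/2}+\Big(\sum_{j,s}\omega_j^{2\alpha}\vartheta_{js}^2\Big)^{1/2}+o(1).$$
The sum has mean at most $(1+o(1))(1-2\epsilon)^3Q$, and it consists of $O(U)$ independent terms of size $O(1/U)$. By Hoeffding's inequality it is at most $(1-2\epsilon)^2Q$ with probability at least $1-e^{-cU}$. On that event $f_\vartheta\in\mathcal M$.

We may project $\check f$ onto a fixed $L_2$ ball containing $\mathcal M$. Its maximal risk is then at least its Bayes risk minus $Ce^{-cU}$.

The Fisher information of the sample about $\vartheta_{js}$ is at most $(1+o(1))ang_s/(1-\epsilon)$; for the fixed design this uses (13). The functional $\langle f_\vartheta,e_jv_s\rangle$ is affine in $\vartheta_{js}$, with slope at least $1-\epsilon+o(1)$. The van Trees inequality (Gill and Levit 1995) bounds its Bayes risk from below by the squared slope divided by the sum of the mean sample information and the prior information. Apply it with the other coordinates fixed, and sum by Bessel's inequality. The Bayes risk is at least
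$$(1-5\epsilon)\sum_{j,s}\frac1{ang_s+\sigma_{js}^{-2}}=(1-5\epsilon)\frac d{an}\sum_j\big(1-(\omega_j/U)^\alpha\big)\ge(1-9\epsilon+o(1))R_n(\mathcal V).$$
Letting $\epsilon\to0$ completes the proof. $\square$

Two more lemmas are needed for Theorem 2.

**Lemma 3** *Let $D_l$ be independent random elements of a real separable Hilbert space. Suppose that $\|D_l\|^2\le v$ and $\sum_lE\langle D_l,g\rangle^2\le v\|g\|^2$ for all $g$. Put $D:=\sum_lD_l$ and $\sigma^2:=\sum_lE\|D_l-ED_l\|^2$. Then for $t>0$,*
$$P(\|D\|^2\le\sigma^2/10-2vt)\le3e^{-t}.$$

*Proof of Lemma 3* By Markov's inequality it suffices to show that
$$Ee^{-\|D\|^2/(2v)}\le3e^{-\sigma^2/(20v)}.$$
By projecting and passing to the limit, we may assume that the dimension is finite. Let $\gamma$ be a standard Gaussian vector and let $D_l'$ be independent copies of $D_l$. Put
$$\Phi(\gamma):=\sum_l\big(1-|Ee^{i\langle\gamma,D_l\rangle/\sqrt v}|^2\big)=2\sum_lE\sin^2\frac{\langle\gamma,D_l-D_l'\rangle}{2\sqrt v}.$$
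Since $|z|\le e^{-(1-|z|^2)/2}$, we have
$$Ee^{-\|D\|^2/(2v)}=E_\gamma\prod_lEe^{i\langle\gamma,D_l\rangle/\sqrt v}\le E_\gamma e^{-\Phi/2}.$$

By Minkowski's inequality and the covariance bound, $\Phi^{1/2}$ is 1-Lipschitz. Let $\mu$ be its mean. The Gaussian Poincaré and concentration inequalities give $\mu^2\ge E_\gamma\Phi-1$ and $P(\Phi^{1/2}\le\mu/2)\le e^{-\mu^2/8}$. Hence
$$E_\gamma e^{-\Phi/2}\le2e^{-\mu^2/8}\le3e^{-E_\gamma\Phi/8}.$$
Finally, $1-e^{-x}\ge0.4x$ on $[0,2]$, so $E_\gamma\Phi=\sum_lE(1-e^{-\|D_l-D_l'\|^2/(2v)})\ge0.4\sigma^2/v$. $\square$

**Lemma 4** *Under Assumptions 1 and 2, on $\mathcal E$,*
$$E_X\|\hat f-f\|^2\le E_X\inf_S\{\|\tilde f_S-f\|^2+2\tau_nM(S)\}+Cn^{-1}\ln^{2/3}n,$$
*where the infimum is over all candidates.*

*Proof of Lemma 4* By Lemma 2, (5) and $\|Z(u)\|_n=1$, every candidate has $\|\tilde f_S\|\le Cn^{1/2}$. Thus $\hat f$ is given by (7) on $\mathcal E$. Every $\tilde f_S$ is within $Cn^{-2}$ of some $\tilde f_j$ of the same complexity. It therefore suffices to take the infimum over the $\tilde f_j$.

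*Step 1: the aggregation inequality.* For a rule, write its estimator as $D=\sum_lD_l$, and put
$$\xi(D):=\sum_l\langle D_l,\check f_{-l}-f\rangle,\qquad\Psi(D):=2|\xi(D)|-\|D\|^2/2 .$$
The derivative of (6) at $\hat\theta$ toward any vertex $j'$ is nonnegative. Expanding the squares, as in Proposition 3.2 of Bellec (2018), gives
$$\|\hat f-f\|^2\le\|\tilde f_{j'}-f\|^2+\tau_nM_{j'}+\sum_j\hat\theta_j\{\Psi(\tilde f_j-\tilde f_{j'})-\tau_nM_j\}. \tag{14}$$

*Step 2: one difference.* Call a set $[a,a+1)\times\{r\}$, with integer $a$, a cell. Let $\Omega$ be a union of $N\le n$ cells in $\{u<n\}$, and let $P_\Omega$ be the orthogonal projection onto these frequencies. Let $D$ be $P_\Omega\tilde f_j$ or $P_\Omega(\tilde f_j-\tilde f_{j'})$. With $v:=CW^2(\ln n)^{1/2}/n$, we claim that
$$P_X\{\Psi(D)>C\varepsilon^2\}\le4e^{-t},\qquad\varepsilon^2:=vt+Nt^2/n^2,\quad t\ge1. \tag{15}$$

The function $D$ comes from a rule with $\|S_u\|_{op}\le CW$. For real $g$ we have $\langle D_l,g\rangle=F_l(Y_l)$, where $F_l$ has spectrum in $[-n,n]$ and
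$$\sum_l\|F_l\|^2=(\pi n)^{-1}\int\|S_u^*g^\wedge(u|\cdot)\|_n^2\,du\le CW^2n^{-1}\|g\|^2 .$$
By (12), $\sum_lE_X\langle D_l,g\rangle^2\le v\|g\|^2$.

The norm $\|D_l\|$ does not depend on $Y_l$, and $\|D_l\|^2\le v$ by Lemma 2 and (5). The weight functions are constant in $u$ on unit intervals, so (11) gives $\|E_XD_l\|^2\le\rho\|D_l\|^2$. Put $\Sigma:=\sum_l\|D_l\|^2$. By Lemma 3, with probability at least $1-3e^{-t}$,
$$\Sigma\le C(\|D\|^2+vt). \tag{16}$$

For $X_l\in I$, let $g_l$ have transform $n_I^{-1}\mathbf 1_I(x)e^{iuY_l}\mathbf 1_{\{u<n\}}$. Then $\check f_{-l}=\sum_{l'\ne l}c_{ll'}g_{l'}$, where $c_{ll'}=n_I/(n_I-1)$ if both predictors lie in the same bin $I$, and $c_{ll'}=1$ otherwise. Put $\zeta_l:=P_\Omega(g_l-E_Xg_l)$.

Each cosine coefficient of $n_I^{-1}\mathbf 1_I$ is at most $C/n$ in modulus, so $\|\zeta_l\|\le CN^{1/2}/n$. Averaging within bins is a smoother of bounded norm on $\mathcal E$. The argument just given therefore also yields $\sum_lE_X\langle\zeta_l,g\rangle^2\le v\|g\|^2$.

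Let $\bar f(\cdot|x)$ be the average of the $f(\cdot|X_{l'})$ over the bin of $x$, and let $\bar f_{-l}$ be the same average with $l$ omitted. Then
$$\xi(D)=\Xi+\langle D,\bar f-f\rangle+\sum_l\langle D_l,\bar f_{-l}-\bar f\rangle,\qquad\Xi:=\sum_{l\ne l'}c_{ll'}\langle D_l,\zeta_{l'}\rangle. \tag{17}$$
Let $o_I$ be the $L_2$ diameter of $\{f(\cdot|x):x\in I\}$. Assumption 1 gives $\sum_Io_I^2\le Q/m$. Hence
$$\|\bar f-f\|^2\le\frac Qn,\qquad\sum_l\|\bar f_{-l}-\bar f\|^2\le\sum_I\frac{n_Io_I^2}{m(n_I-1)^2}\le\frac{2Q}n .$$
So the last two terms of (17) are together at most $C(\|D\|^2+\Sigma)^{1/2}\varepsilon$ in modulus.

To bound $\Xi$, draw $\lfloor n_I/2\rfloor$ indices uniformly from each bin, independently across bins and independently of the responses. Call the resulting set $\mathcal A$, and put $q_l:=P(l\in\mathcal A)\in[1/3,1/2]$. For $l\ne l'$,
$$P(l\in\mathcal A,\ l'\notin\mathcal A)=c_{ll'}q_l(1-q_{l'}).$$
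Consequently
$$\Xi=E_{\mathcal A}\langle D_{\mathcal A},\zeta_{\mathcal A}\rangle,\qquad D_{\mathcal A}:=\sum_{l\in\mathcal A}\frac{D_l}{q_l},\qquad\zeta_{\mathcal A}:=\sum_{l\notin\mathcal A}\frac{\zeta_l}{1-q_l}.$$
The variance formula for sampling without replacement gives $E_{\mathcal A}\|D_{\mathcal A}\|^2\le\|D\|^2+4\Sigma$. With $\eta_{\mathcal A}:=\langle D_{\mathcal A},\zeta_{\mathcal A}\rangle/\|D_{\mathcal A}\|$ and $0/0:=0$, it follows that
$$|\Xi|\le(\|D\|^2+4\Sigma)^{1/2}(E_{\mathcal A}\eta_{\mathcal A}^2)^{1/2}.$$

Given $\mathcal A$ and the responses in $\mathcal A$, the variable $\eta_{\mathcal A}$ is a sum of independent centred terms. They are bounded by $CN^{1/2}/n$ and have total variance at most $4v$. The moment form of Bernstein's inequality gives $E_X|\eta_{\mathcal A}|^{2t}\le(C\varepsilon)^{2t}$. By Jensen's and Markov's inequalities, $(E_{\mathcal A}\eta_{\mathcal A}^2)^{1/2}\le eC\varepsilon$ with probability at least $1-e^{-t}$.

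Combining this with (16) and (17) gives $|\xi(D)|\le C(\|D\|+\varepsilon)\varepsilon$ with probability at least $1-4e^{-t}$. This implies (15).

*Step 3: all differences.* A matrix of rank at most $k$ and norm at most $W$ can be written as $A_1A_2^*$, with $J\times k$ factors of norm at most $W^{1/2}$. By the usual volume bound, at most $n^{C_1M}$ of the $\tilde f_j$ have a given complexity $M\ge1$, where $C_1$ is absolute. At most $\ln^4n$ have complexity zero. Put
$$x_j:=(C_1+8)\max(M_j\ln n,\ln\ln n),$$
so that $\sum_je^{-x_j}\le2$. Let $\Omega_j:=[0,U_j)\times\{0,\dots,J_j-1\}$ be the box of candidate $j$, and let $N_j:=U_jJ_j$. Then $2\ln N_j\le x_j$. By (5), $N_jx_j\le Cn$ and $N_j\ln n\le n$.

Apply (15) with $t=x+z$, $z\ge1$, to two families of functions:

- $P_{\Omega_j\cap\Omega_{j'}}(\tilde f_j-\tilde f_{j'})$, with $x:=x_j+x_{j'}$;
- $P_{\Omega_j\setminus\Omega}\tilde f_j$, where $\Omega$ is any box with sides $U,J$ and $UJ\le n$, with $x:=x_j+2\ln(UJ)$.

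In each family $\sum e^{-x}\le C$ and $Nx\le Cn$. The latter bound gives $\varepsilon^2\le Cv(x+z^2)$.

Each difference $\tilde f_j-\tilde f_{j'}$ is, up to signs, an orthogonal sum of three such functions, each with $x\le x_j+x_{j'}$. The functional $\Psi$ is subadditive over such sums. Hence, with probability at least $1-Ce^{-z}$,
$$\Psi(\tilde f_j-\tilde f_{j'})\le Cv(x_j+x_{j'}+z^2)\qquad\text{for all }j,j'.$$
For large $n$ we have $Cvx_j\le\tau_nM_j+n^{-1}\ln^{2/3}n$. Substitute these bounds into (14), minimize over $j'$, and integrate over $z$. $\square$

*Proof of Theorem 2* (b) For any weights in $[0,1]$, the EP rule is of type 2, with $M=K_0+T^2$, $U\le Cn^{1/3}W$ and $J\le Cn^{1/4}W$. Since $K_0\le U$, we have $UJM\le Cn^{11/12}W^3$, so (5) holds. Lemma 4 gives (9). Data-dependent weights are allowed because the infimum in that lemma is inside the expectation.

(a) Fix $J$, and put $k:=\min(J,\mathrm{rk}(f))$ and $M:=KJk$. Lemma 4 gives $\mathrm{MISE}(\hat f)\le C$, so we may assume that $\tau_nK\le1$.

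We may also assume that $\tau_nM\le J^{-2}$. Otherwise, let $J'<J$ be the largest integer for which the corresponding inequality holds. Then $t_{J'}(f)\le C(J'+1)^{-2}\le C\tau_nM$, so the bound for $J'$ implies the bound for $J$.

Now $J\le n^{1/3}$, and $U:=\lceil(\tau_nM)^{-1/2}\rceil$ satisfies $UJM\le2/\tau_n\le n/\ln n$. Take any $K$-step rule. Setting it to zero for $u\ge U$ raises its risk by at most $QU^{-2}\le Q\tau_nM$. We shall replace the smoother $S$ on each remaining step $B$ by one allowed in a candidate of type 1.

Let $h^{(J)}(u|\cdot):=\sum_{r\ge J}h_r(u)\varphi_r$ and
$$e_B:=\int_B\big(\|h^{(J)}(u|\cdot)\|^2+\|h^{(J)}(u|\cdot)\|_n^2\big)du .$$
By (13),
$$\sum_Be_B\le C(t_J(f)+1/n). \tag{18}$$

Define $H:L_2(B)\to L_2[0,1]$ by $H\phi:=\int_Bh(u|\cdot)\phi(u)du$. Let $\mathbf H$ be $H$ followed by evaluation at the predictors. Let $\mathbf P$ be the orthogonal projection of $\mathbb C^n$ onto the vectors of values of functions in $\mathcal U_J$. Put
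$$\mathbf G:=\mathbf P\mathbf H,\qquad G:=\Pi_J\mathbf H=\Pi_J\mathbf G .$$
Since $\Pi_J$ is bounded and reproduces $\mathcal U_J$,
$$\|\mathbf H-\mathbf G\|_{HS}^2+\|H-G\|_{HS}^2\le Ce_B. \tag{19}$$

We first simplify the variance in (3). Put $\nu:=|B|/n$ and
$$\bar r(S):=\|S\mathbf H-H\|_{HS}^2+\nu\|S\|_{HS}^2 .$$
Note that $\|S\|_{HS}^2=n^{-1}\sum_l\|w_l\|^2$. By (11),
$$0\le\bar r(S)-r_B(S)\le C\|S\|_{HS}^2/n,\qquad r_B(S)\ge(1-\rho)\nu\|S\|_{HS}^2 .$$
Hence $\bar r\le(1+C/|B|)r_B$. Moreover, $\inf\bar r\le\bar r(\Pi_J)\le C(e_B+\nu J)$. Since $|B|\ge1$, every smoother $S$ satisfies
$$r_B(S)\ge\inf\bar r-C(e_B+J/n). \tag{20}$$

Now set
$$F:=\mathbf G\mathbf G^*(\mathbf G\mathbf G^*+\nu)^{-1},\qquad S':=\Pi_JF .$$
The operator $F$ is a contraction of rank at most $k$, and $F=F\mathbf P$. So $S'=A\Pi_J$, where $A$ has rank at most $k$ and, by Lemma 2, norm at most $C\le W$. Also $S'\mathbf H=S'\mathbf G$. The residual
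$$R:=S'\mathbf G-G=-\nu\Pi_J(\mathbf G\mathbf G^*+\nu)^{-1}\mathbf G$$
satisfies $R\mathbf G^*=-\nu S'$ and $\|R\|_{op}^2\le\nu\|\Pi_J\|_{op}^2/4$.

For an arbitrary smoother $\Delta$, these identities give
$$\begin{aligned}\bar r(S'+\Delta)-\bar r(S')={}&\|\Delta\mathbf H\|_{HS}^2+2\,\mathrm{Re}\langle G-H,\Delta\mathbf H\rangle_{HS}\\&+\nu\|\Delta\|_{HS}^2+2\,\mathrm{Re}\langle R(\mathbf H-\mathbf G)^*,\Delta\rangle_{HS}\\ \ge{}&-\|G-H\|_{HS}^2-\nu^{-1}\|R\|_{op}^2\|\mathbf H-\mathbf G\|_{HS}^2 .\end{aligned}$$
By (19) the right side is at least $-Ce_B$. Together with (20), this yields
$$r_B(S')\le\bar r(S')\le r_B(S)+C(e_B+J/n).$$

The smoothers $S'$ form a candidate of type 1 with complexity $M$. Sum over the at most $K$ steps and use (18). The conditional risk of this candidate exceeds that of the original rule by at most $C(\tau_nM+t_J(f))$. Apply Lemma 4, take the infimum over the original rule, and average over the predictors. This proves (8). $\square$

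*Proof of Corollary 1* All the classes considered satisfy Assumption 1 with a larger $Q$.

(a) Since $\mathcal V$ has finite dimension, $t_J(f)\le CJ^{-2\beta}\|f\|^2\le CJ^{-2\beta}$ on the class. Use (8) with $K=\lceil\ln n\rceil$ and $J=\lceil n^{1/(2\beta+1)}\rceil$. The remainder is $O(n^{-2\beta/(2\beta+1)}\ln^3n)=o(R_n(\mathcal V))$. Now apply Theorem 1.

(b) Consider a diagonal candidate built on $\Pi_J$. By (18) and (19), its bias differs in norm by at most $C(t_J(f)+1/n)^{1/2}$ from the function with coefficients $(\lambda-1)h_r$. The variance of the $r$th coefficient of $\Pi_JZ(u)$ is at most
$$\frac1n\sup_{g\in\mathcal U_J}\frac{|\langle g,\varphi_r\rangle|^2}{\|g\|_n^2}\le\frac{1+o(1)}n\int_0^1\frac{\varphi_r^2}p .$$
The last integral is bounded and tends to $d(p)$ as $r\to\infty$.

The Sobolev and analytic–Sobolev classes have weights $u^{2\alpha}+(\pi r)^{2\beta}$ and $e^{\gamma u}+(\pi r)^{2\beta}$. For them use, respectively,
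$$\lambda_\eta=\big(1-[\eta(u^{2\alpha}+(\pi r)^{2\beta})]^{1/2}\big)_+,\qquad\lambda_\eta=\big(1-\eta^{1/2}(\pi r)^\beta\big)_+\mathbf 1_{\{e^{\gamma u}<1/\eta\}}.$$
Choose $\eta$ from the equation $\eta Q=d(p)(\pi n)^{-1}\iint\lambda_\eta(1-\lambda_\eta)\,du\,dr$, with integration over $[0,\infty)^2$.

Cover the bounding box of the support by a grid of $O(\ln^2n)$ rectangles with integer corners whose relative mesh tends to zero. Replace $\lambda_\eta$ by its supremum on each rectangle, and take $J=\lceil\eta^{-1/(2\beta)}\ln n\rceil$. Then $t_J(f)=o(\eta)$, $J\le Cn^{1/3}\ln n$ and $UJ\le Cn^{1/2}\ln n$, so this is a candidate of type 2. Its risk is at most
$$(1+o(1))\Big(\eta Q+\frac{d(p)}{\pi n}\iint\lambda_\eta^2\Big)=(1+o(1))\frac{d(p)}{\pi n}\iint\lambda_\eta .$$
Rescaling the integrals gives formulas (28) and (32) of Efromovich (2010a). The additional terms in Lemma 4 are $O(n^{-1}\ln^4n)$, which is negligible.

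The analytic class has weight $e^{\gamma_1u}+e^{\gamma_2r}$. Use the candidate of type 3 with $U=\lceil\gamma_1^{-1}\ln n\rceil$ and $J=\lceil\gamma_2^{-1}\ln n\rceil$. Its squared bias is $O(1/n)$, and its variance is at most $(1+o(1))d(p)(\pi\gamma_1\gamma_2n)^{-1}\ln^2n$, which is formula (34) there. Lemma 4 adds only $Cn^{-1}\ln^{2/3}n$. $\square$

*Proof of Theorem 3* On $\mathcal F$ we have $t_J(f)\le Q(\pi J)^{-2\beta}$. The first two terms of (10) come from (8), with $J=\lceil(n/k)^{1/(2\beta+1)}\rceil$ when $k\le n$, and with $J=\lceil n^{1/(2\beta+2)}\rceil$. The third comes from Corollary 1(b). This proves the upper bound.

For the lower bound put $\gamma:=\max(\alpha,\beta)$, fix a small $\eta\in(0,1)$, and set
$$L:=\min\big(k-1,\lfloor\eta n^{\beta/(2\gamma\beta+\gamma+\beta)}\rfloor\big),\qquad J:=\lceil(n/L)^{1/(2\beta+1)}\rceil .$$
Then $J\ge n^{\gamma/(2\gamma\beta+\gamma+\beta)}$, and
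$$L\le\eta J,\qquad L^\alpha\le J^\beta,\qquad LJ^{2\beta+1}\le Cn,\qquad LJ/n\ge c(\eta)\psi_n. \tag{21}$$
Apart from $c(\eta)$, no constant in this proof depends on $\eta$.

Let $f_0\in\mathcal S(\alpha,\beta,Q/2)$ be a Cauchy density of large scale, and let $\phi$ be the Meyer wavelet of Section 3. Put $\phi_j(y):=L^{1/2}\phi(Ly-j)$. For signs $\xi_{jr}=\pm1$, define
$$f_\xi(y|x):=f_0(y)+\epsilon n^{-1/2}\sum_{j=1}^L\sum_{r=1}^J\xi_{jr}\phi_j(y)\varphi_r(x).$$
The rapid decay of $\phi$ gives $\sum_{j\le L}|\phi_j|\le CL^{1/2}f_0$ and $\int\phi_j^2/f_0\le C$. By (21), $|f_\xi-f_0|\le f_0/2$ for small $\epsilon$. Since $\int\phi=0$, each $f_\xi$ is a c.d. Its rank is at most $L+1\le k$, and its Sobolev sum is at most
$$Q/2+\epsilon^2(LJ/n)[(9L)^{2\alpha}+(\pi J)^{2\beta}]\le Q/2+C\epsilon^2 .$$
So $f_\xi\in\mathcal F$ for small $\epsilon$.

If two sign arrays differ in one entry, the $\chi^2$ divergence between the laws of a response is at most $C\epsilon^2/n$, for every $x$. Under either design, the Kullback–Leibler divergence between the samples is then at most $C\epsilon^2\le1/2$. The functions $\phi_j\varphi_r$ are orthonormal, so Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives
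$$\max_\xi\mathrm{MISE}(\check f)\ge c\epsilon^2LJ/n. \tag{22}$$

The oracle knows a space $\mathcal V\subset\mathcal U_{J+1}$, of dimension at most $L+1$, that contains all the functions $f_\xi(y|\cdot)$. Since $J+1\le n^{2/5}$, Lemma 2 shows that $\|\Pi_{\mathcal V}\|_{HS}^2\le CL$ on $\mathcal E$. Use this smoother for $u<9L+\lceil C\ln n\rceil$. The only bias comes from the exponentially small spectral tail of $f_0$. Therefore, for all $\xi$,
$$R_n^*(f_\xi,K)\le CL(L+\ln n)/n\le C(\eta+o(1))LJ/n .$$
Choose $\eta$ so small that $\Lambda$ times this bound is eventually at most half the right side of (22). The last relation in (21) completes the proof. $\square$
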